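# The Price of Fixed Weights in Estimation and Learning over Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Log-linear pooling of beliefs handles unequal sample sizes without adjusting its weights, and Rahimian and Jadbabaie favor it over linear averaging for this reason. We show that this convenience has an unbounded price at finite times. Our benchmark is the minimum variance estimator based on the data within two hops of an agent. On any network, convex weights designed from the sample sizes let every agent match it in six rounds. In contrast, for any number of rounds, any message dimension and any factor $C$, we construct a network on which every deterministic linear or log-linear broadcast rule with weights independent of the sample sizes loses more than a factor $C$ in variance, at some agent and for some sample sizes. This holds for Gaussian data, even with negative and time-varying weights, full knowledge of the graph, perfect recall and an arbitrary unbiased final estimator. The proof uses the girth Ramsey theorem and gives no useful bound on the network size. When all weights, including those of the final estimate, are nonnegative, the results are explicit: with one number per message, coming within a constant factor on networks of at most $n$ agents takes between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log^2 n)$ rounds in the worst case.

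*Index Terms*—Distributed Estimation, Distributed Learning, Log-Linear Pooling, Lower Bounds, Ramsey Theory.

## I. INTRODUCTION

Two families of update rules dominate the literature on inference over networks. In the first, agents take weighted averages of their neighbors' estimates [1], [2]. In the second, they multiply powers of their neighbors' beliefs [3], [4]. Rahimian and Jadbabaie [5] compare the two when agents hold different amounts of data. Their linear rule needs weights tailored to the sample sizes. Their log-linear rules do not, because a belief already reflects the amount of evidence behind it. They conclude that log-linear rules are the better tool for heterogeneous networks.

Less is known about how quickly any such rule can make use of nearby data. Berthier, Bach and Gaillard [6] compare gossip algorithms with the average over a ball around each agent, and match its decay exponent on lattices with equal sample sizes. One obstacle on general graphs is that a sample can arrive along several routes and be counted repeatedly. Message passing avoids this on trees [7], and log-linear weights of both signs remove it under suitable topological conditions [8]. On the negative side, Hendrickx, Jungers, Olshevsky and Vankeerberghen [9] give a graph of diameter two on which exact averaging by memoryless linear iterations takes three rounds.

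This paper asks how far the rules of [5] can be improved while their weights remain independent of the sample sizes. We show that no bounded number of rounds makes such a rule competitive, on all networks, with the data only two hops away. Weights that depend on the sample sizes need six rounds.

### A. The Model, Problem Statements and Organization

The agents $[n]$ communicate over a connected undirected graph. Let $\mathcal N_i$ be the set of neighbors of $i$, and let $\mathcal B_i(r)$ be its ball of radius $r$. Agent $j$ holds $m_j\ge1$ samples with sum $\mathbf S_j$. All samples are independent Gaussians with unknown mean $\theta$ and known variance $\sigma^2$. The minimum variance unbiased estimator based on $\mathcal B_i(r)$ has variance $\sigma^2/M_i(r)$, where

$$M_i(r)=\sum_{j\in\mathcal B_i(r)}m_j .$$

A *fixed rule of dimension $B$* proceeds in rounds. In each round, every agent broadcasts the same $B$ numbers to all its neighbors. Each number is a linear combination of the agent's own sum and the numbers it heard in earlier rounds. The coefficients are deterministic. They may depend on the entire graph, the agent and the round, but not on the sample sizes.

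This class includes log-linear pooling. If $\boldsymbol\gamma_j$ is the likelihood function of agent $j$, then a belief proportional to $\prod_j\boldsymbol\gamma_j^{w_j}$ depends on the observed values only through $\sum_jw_j\mathbf S_j$. In particular, rule (I) of [5] is a fixed rule of dimension one.

A *readout* of agent $i$ at time $T$ is a linear combination of $\mathbf S_i$ and the numbers it has heard. We identify the readout $\sum_jw_j\mathbf S_j$ with the vector $w$, and write $\mathcal W_i$ for the set of readouts. For a *nonnegative* rule, we require all coefficients to be nonnegative, including those that form the readouts. The *effective sample size* of agent $i$ is

$$\widehat M_i=\max_{0\ne w\in\mathcal W_i}\frac{(\sum_jm_jw_j)^2}{\sum_jm_jw_j^2}=\max_{w\in\mathcal W_i}\sum_jm_j(2w_j-w_j^2). \tag{1}$$

The second equality follows by optimizing the scale of $w$.

Thus $\sigma^2/\widehat M_i$ is the least variance among the estimators $\sum_jw_j\mathbf S_j/\sum_jw_jm_j$, even when the final choice of $w$ uses the sample sizes. When readouts of either sign are allowed, $\widehat M_i/\sigma^2$ is the Fisher information in everything the agent has seen. Indeed, its observations are equivalent to an orthogonal projection of the Gaussian vector $(\mathbf S_j/\sqrt{m_j})_j$, and (1) is the squared length of the projection of $(\sqrt{m_j})_j$.

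A fixed rule is *$C$-competitive at radius $r$ and time $T$* if $\widehat M_i\ge M_i(r)/C$ for every agent and every choice of sample sizes. Radius one takes a single round. Our lower bounds concern radius two, and hence all larger radii.

Section II records what adapted weights achieve. Section III treats fixed nonnegative weights. Section IV gives the main result, for weights of arbitrary sign, and its consequences for testing and data streams. Section V discusses the methods and their limits. All proofs are in the appendix.

## II. ESTIMATION WITH WEIGHTS ADAPTED TO THE SAMPLE SIZES

Suppose first that the designer knows both the graph and the sample sizes. Fix a radius $r\ge1$.

> Scan the agents in order of decreasing $M_i(r)$. Call an agent a center if its ball is disjoint from the balls of all earlier centers. Take a breadth-first tree in each center's ball, and let $c_j$ count the samples in the subtree of $j$. Start from $\boldsymbol\mu_{i,0}=\mathbf S_i/m_i$. In round $t\le r$, the agents at depth $r-t$ set
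>
> $$\boldsymbol\mu_{i,t}=\frac{m_i}{c_i}\boldsymbol\mu_{i,t-1}+\sum_{j\text{ child of }i}\frac{c_j}{c_i}\boldsymbol\mu_{j,t-1}. \tag{I}$$
>
> In round $r+s$, for $1\le s\le2r$, every agent within distance $s$ of a center adopts the round-$r$ value of the earliest such center. In all other cases an agent keeps its value.

**Theorem 1** (Adapted Weights). *Each update in* (I) *is a convex combination of the current values of the agent and its neighbors. For every agent $i$, the estimate $\boldsymbol\mu_{i,3r}$ is unbiased and has variance at most $\sigma^2/M_i(r)$.*

This is a routine use of greedy ball packing, as in [10], and serves only as a baseline. For $r=2$ it takes six rounds, with one number stored and broadcast by each agent.

## III. POOLING WITH FIXED NONNEGATIVE WEIGHTS

A designer who does not know the sample sizes cannot tell which balls matter. One remedy is to serve all of them, using the sparse covers of Awerbuch and Peleg [11].

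> Proceed in phases, each of which uses a family of disjoint connected clusters, as constructed in Appendix C. Along a breadth-first tree of each cluster, from the leaves upward, the agents broadcast
>
> $$\boldsymbol\mu_i(\hat\theta)\propto\boldsymbol\gamma_i(\hat\theta)\prod_{j\text{ child of }i}\boldsymbol\mu_j(\hat\theta). \tag{II}$$
>
> The belief of the root is then passed back down the tree.

**Theorem 2** (Fixed Nonnegative Weights).

*(a) For all positive integers $B,C,T$, there is a connected network with at most $(8BCT)^{4BT^2}$ agents on which no fixed nonnegative rule of dimension $B$ is $C$-competitive at radius two and time $T$.*

*(b) On every network,* (II) *is a fixed nonnegative rule of dimension one that is $1$-competitive at radius $r$ by time $2r(2\log_2n+1)(\log_2n+1)$.*

For constant $B$ and $T$, part (a) gives a loss in variance that is polynomial in $n$. For constant $B$ and $C$, it shows that $\Omega(\sqrt{\log n/\log\log n})$ rounds are necessary. The worst-case time at radius two is therefore $(\log n)^{\Theta(1)}$, against six rounds for adapted weights.

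The networks in (a) have no short cycles. The loss arises because an agent hears its own data echoed by most of its neighbors, and one negative weight repairs it. If every agent broadcasts first its own sum and then the total of its neighbors' sums, agent $i$ can add everything it hears and subtract $(|\mathcal N_i|-1)\mathbf S_i$. On a graph of girth at least five, the result is exactly the sum over $\mathcal B_i(2)$.

## IV. WEIGHTS OF ARBITRARY SIGN AND STREAMS OF DATA

It is natural to expect that more elaborate cancellations, using more rounds and longer messages, would work on every graph. Our main result rules this out.

**Theorem 3** (Fixed Weights of Arbitrary Sign). *For all positive integers $B,C,T$, there is a connected network with the following property. For every fixed rule of dimension $B$ with real coefficients, there are sample sizes and an agent $i$ such that, at time $T$,*

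$$\widehat M_i<M_i(2)/C .$$

*Consequently, every unbiased estimator based on what $i$ has seen has variance greater than $C\sigma^2/M_i(2)$.*

No bound is assumed on the magnitude or precision of the coefficients. The idea is to make two kinds of two-hop route look alike to the rule. A route of the first kind is the only short connection between its endpoints, so it must carry substantial weight. A route of the second kind is one of many parallel routes, so it must carry almost none. A Ramsey argument finds routes of both kinds whose edges have nearly the same transfer matrices.

The result carries over to the other two problems of [5]. For streams, let a fixed rule use the sum of each batch observed so far, with coefficients independent of the batch sizes and their distribution. This includes rule (II) of [5]. Write $Q$ for the standard Gaussian tail function.

**Corollary 1** (Testing and Streams). *Fix positive integers $B,C,T$.*

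*(a) For the agent and sample sizes of Theorem 3, there are two equally likely states for which maximum likelihood on $\mathcal B_i(2)$ errs with probability $Q(C^{1/4})$. Every decision that $i$ can make at time $T$ errs with probability at least $Q(C^{-1/4})$.*

*(b) There is a connected network on which, for every fixed streaming rule of dimension $B$, some constant batch sizes $m_j$ leave some agent $i$ with Fisher information below $M_i(2)/(C\sigma^2)$ at time $T$.*

As $C$ grows, the two error probabilities in (a) tend to $0$ and $1/2$. In (b), the agent has less than a $1/C$ fraction of the information in the first batch alone of its two-hop neighborhood.

## V. CONCLUDING REMARKS

The closest lower bound that we know is that of [9]. It concerns exact averaging by memoryless scalar iterations and shows a delay of one round. For global averaging, the time can never exceed twice the diameter, since the data can be gathered at one agent and sent back. Theorem 3 shows that matching the local benchmark of [6], uniformly over sample sizes, behaves differently. The delay is unbounded even with approximation, recall and vector messages.

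Several tools in the proof are borrowed. Ramsey theory was used to canonicalize local algorithms by Naor and Stockmeyer [12]. Our transfer identities are walk-sum calculations of the kind used for Gaussian graphical models [13]. The network is assembled from sparse hypergraphs [14], the ordering argument of Nešetřil and Rödl [15], and the girth Ramsey theorem of Reiher and Rödl [16]. The steps particular to this problem are the reduction of arbitrary real coefficients to bounded transfer matrices and the lemma on parallel routes.

The results have definite limits. The proof of Theorem 3 gives no useful bound on the network size, and a gap remains between the two parts of Theorem 2. The lower bounds use broadcast: if agents can address a different message to each neighbor, radius two takes only two rounds. Both (I) and (II) are designed centrally, although the lower bounds allow central design as well.

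Our results do not affect the asymptotic efficiency of log-linear pooling. They qualify the design conclusion of [5] at finite times: *broadcast rules whose weights ignore the sample sizes can be arbitrarily slower than linear averaging whose weights use them.*

## APPENDIX
## PROOFS OF THE MAIN RESULTS

### A. Proof of Theorem 1, Adapted Weights

The centers have disjoint balls, so their trees do not interfere. After round $r$, each center $c$ holds the mean of the $M_c(r)$ samples in its ball.

Let $c$ be the earliest center within distance $s$ of $i$. If $i=c$, then $c$ is also the earliest center within distance $s-1$ of $i$. Otherwise, let $j$ be the neighbor of $i$ on a shortest path to $c$. Since $c\in\mathcal B_j(s-1)\subseteq\mathcal B_i(s)$, it is the earliest center within distance $s-1$ of $j$. By induction on $s$, the value that $i$ must adopt is held by itself or by a neighbor.

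Finally, $\mathcal B_i(r)$ meets the ball of a center scanned no later than $i$, and this center is within distance $2r$ of $i$. Hence the center $c$ whose value $i$ holds at time $3r$ satisfies $M_c(r)\ge M_i(r)$. $\square$

### B. Competitive Rules Have Flat Readouts

Throughout, let $\eta=1/(4C)$. Call a rule *flat* if every agent $i$ has a readout $w_i$ at time $T$ such that

$$0\le w_i(j)\le1\ \text{ for all }j,\qquad w_i(j)\ge\eta\ \text{ for }j\in\mathcal B_i(2). \tag{2}$$

**Lemma 1.** *A fixed rule, nonnegative or not, that is $C$-competitive at radius two and time $T$ is flat.*

*Proof.* In both cases $\mathcal W_i$ is a closed convex cone. Let $\mathcal Y$ be the set of $y\in\mathbb R^n$ for which some $w\in\mathcal W_i$ satisfies $y_j\le2w_j-w_j^2$ for all $j$. This set is convex. It is also closed, since a lower bound on $y$ bounds $w$.

Let $y^\star$ equal $1/C$ on $\mathcal B_i(2)$ and zero elsewhere. If $y^\star\notin\mathcal Y$, then some vector $m$ satisfies $m^Ty^\star>\sup_{y\in\mathcal Y}m^Ty$. Since $\mathcal Y$ is closed under decreasing coordinates, $m\ge0$. All coordinates in $\mathcal Y$ are at most one, so the strict inequality survives a small increase of $m$ to a positive rational vector. After scaling to integers, (1) gives $M_i(2)/C>\widehat M_i$, a contradiction.

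Thus some $w\in\mathcal W_i$ satisfies $2w_j-w_j^2\ge y^\star_j$ for all $j$. Its entries lie in $[0,2]$ and are at least $1/(2C)$ on the ball. Take $w_i=w/2$. $\square$

Flat rules on the components of a graph combine into a flat rule on the whole graph. For each lower bound it therefore suffices to find a graph, connected or not, with no flat rule of the given class.

### C. Proof of Theorem 2, Fixed Nonnegative Weights

*(a)* Put $b=BT$, $h=8bC$ and $\Delta=4h^b$. Erdős and Sachs [17] show that for $\Delta,g\ge3$ there is a $\Delta$-regular graph of girth at least $g$ with at most $4\Delta^{g-2}$ vertices. Taking $g=T+3$ gives $n\le4\Delta^{T+1}\le h^{4bT}$, as required. Suppose that this graph has a flat nonnegative rule.

Expand $w_i(x)$ as a sum over chains of broadcast numbers. The first number in a chain is sent by $x$, each is heard by the sender of the next, and the last is heard by $i$. A chain contributes the product of its coefficients. When $x=i$, the empty chain also contributes.

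For $i,x\in\mathcal N_p$, let $a_p(i,x)$ be the total contribution of the chains in which $p$ is a sender. Splitting each chain at the last number sent by $p$ gives

$$a_p(i,x)=\sum_{k=1}^b\alpha_k(i)\beta_k(x),\qquad\alpha_k,\beta_k\ge0. \tag{3}$$

If $x\ne i$, every walk of length at most $T$ from $x$ to $i$ passes through $p$. Hence $a_p(i,x)=w_i(x)\in[\eta,1]$. Also, a chain has at most $T$ senders, so

$$\sum_{p\in\mathcal N_i}a_p(i,i)\le Tw_i(i)\le T. \tag{4}$$

Fix $p$. Discard the terms of (3) whose $\beta_k$ vanishes on $\mathcal N_p$. Rescale the others so that $\beta_k$ has maximum one on $\mathcal N_p$, attained at $x_k$. If $i$ is none of the $x_k$, then $\alpha_k(i)\le a_p(i,x_k)\le1$ for all $k$.

Divide the unit cube into at most $h^b$ cells of side $1/h$. At most $h^b$ neighbors $i$ have their vector $(\beta_k(i))_k$ alone in its cell. If $i$ is none of the $x_k$ and shares a cell with some $x\ne i$, then

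$$a_p(i,i)\ge a_p(i,x)-b/h\ge\eta/2 .$$

Summing over $p$ and using (4) gives $(\Delta-b-h^b)\eta/2\le T$. Thus $\Delta\le b+h^b+8CT\le3h^b$, a contradiction.

*(b)* Call an agent served once its $r$-ball has been assigned a cluster that contains it. At the start of a phase, all unserved agents are active. Link two active agents if their $r$-balls intersect.

Choose an active agent, and let $\mathcal X_k$ be the set of active agents within $k$ links of it. Take the least $k$ with $|\mathcal X_{k+1}|\le2|\mathcal X_k|$, so that $k\le\log_2n$. Make the union of the balls of $\mathcal X_k$ a cluster, rooted at the chosen agent. Declare $\mathcal X_k$ served and deactivate $\mathcal X_{k+1}$. Repeat until no agent is active.

The clusters of a phase are disjoint, and each has a spanning tree of depth at most $(2\log_2n+1)r$. Each phase serves at least half of the remaining agents, so there are at most $\log_2n+1$ phases. Going up and down the trees gives the stated time. Every agent $i$ obtains as a readout the indicator of a cluster containing $\mathcal B_i(r)$, so $\widehat M_i\ge M_i(r)$ by (1). $\square$

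### D. Proof of Theorem 3, Fixed Weights of Arbitrary Sign

Now put $L=T+1$, $b=BT+2$ and $\Lambda=b2^b$. The norm of a matrix is its largest absolute row sum.

A *stamp list* is a list of at most $b$ integers from $\{0,\dots,L\}$. A matrix with stamped rows and columns is *causal* if an entry is nonzero only when its row stamp exceeds its column stamp. Any product of $L+1$ causal matrices vanishes. Hence the identity plus a causal matrix has an inverse of the same form, given by a finite geometric series.

A *bundle* is a copy of the complete bipartite graph $K_{2,\kappa}$. We call the two vertices on one side its *poles*, and the other $\kappa$ vertices its *relays*.

**Step 1: Parallel routes.**

**Lemma 2.** *There are $\kappa$ and $\varepsilon>0$, depending only on $b,L,\eta$, with the following property. Let $E$ be a block matrix indexed by the vertices of a bundle, in which the poles share one stamp list and the relays share another. Suppose that:*

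1. *the diagonal blocks are identities, and the other blocks are causal with norm at most $\Lambda$;*
2. *the blocks of $E^{-1}$ vanish at all pairs of distinct nonadjacent vertices;*
3. *for some causal $D$ and $U$, all entries of $E_{zp}-D$ and $E_{pz}-U$ have modulus at most $\varepsilon$, for every pole $z$ and relay $p$.*

*Then $\|DU\|<\eta/\Lambda$.*

*Proof.* Let $Z=\{i,x\}$ be the poles. Write $P=E_{ZZ}$, $D_p=E_{Zp}$, $U_p=E_{pZ}$ and $Y=E^{-1}$. Since $Y_{pp'}=0$ for distinct relays, the identities $EY=YE=I$ give

$$PY_{Zp}+D_pY_{pp}=0,\qquad U_pY_{Zp}+Y_{pp}=I,$$

$$Y_{pZ}P+Y_{pp}U_p=0,\qquad PY_{ZZ}+\sum_pD_pY_{pZ}=I .$$

Solving these equations yields

$$Y_{ZZ}=P^{-1}+\sum_pP^{-1}D_p\,(I-U_pP^{-1}D_p)^{-1}\,U_pP^{-1}. \tag{5}$$

The $(i,x)$ block of the left side is zero.

Suppose that the lemma fails with $\varepsilon=1/\kappa$ for every $\kappa$. Pass to a subsequence along which the stamp lists are constant and $P,D,U$ converge. In the limit, $\|DU\|\ge\eta/\Lambda$.

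Divide (5) by $\kappa$ and take the limit of its $(i,x)$ block. All inverses are polynomials in bounded matrices, so the summands converge uniformly in $p$. We obtain

$$J\,D\,(I-UHD)^{-1}\,U\,J'=0,$$

where $H$ is the sum of the four blocks of $P^{-1}$, and

$$J=(P^{-1})_{ii}+(P^{-1})_{ix},\qquad J'=(P^{-1})_{xx}+(P^{-1})_{ix}.$$

The poles have the same stamp list, so each of $J,J'$ is the identity plus a causal matrix and is invertible. Therefore

$$0=D(I-UHD)^{-1}U=(I-DUH)^{-1}DU .$$

This gives $DU=0$, a contradiction. $\square$

Fix these $\kappa$ and $\varepsilon$. A *color* consists of two stamp lists and two matrices of the corresponding sizes, with entries taken from $[-\Lambda,\Lambda]$ and rounded down to multiples of $\varepsilon$. Let $R$ be the number of colors.

**Step 2: The network.** Put $g=4L+4$. For fixed $k\ge3$ and large $\nu$, there is a family of $\Omega(\nu^{1+1/g})$ subsets of $[\nu]$, each of size $k$, whose point–set incidence graph has girth greater than $g$ (cf. [14]). To see this, select each $k$-set independently with probability $\nu^{1-k+1/g}$. The expected number of cycles of length $2j\le g$ is at most $\nu^{j/g}\le\sqrt\nu$. Delete one set from each such cycle.

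To *glue* a graph with $k$ vertices, place a copy of it on every set of such a family. We call these copies *pieces*. They have two properties.

- **(G1)** A path of length at most $L$ between two vertices of a piece lies in that piece.
- **(G2)** If distinct pieces $\mathcal K,\mathcal K'$ share a vertex $u$, then every walk of length at most $2L$ from $\mathcal K\setminus\{u\}$ to $\mathcal K'\setminus\{u\}$ visits $u$.

A violation of either would produce a cycle of length at most $4L+4$ in the incidence graph.

First, glue bundles to obtain a graph $\mathcal F$. Choose the two poles of each piece uniformly and independently, as in [15]. For a fixed ordering of $[\nu]$, the probability that no bundle has both poles before all its relays is $\exp(-\Omega(\nu^{1+1/g}))$. This is below $1/\nu!$ for large $\nu$. We can therefore fix $\mathcal F$ so that *every ordering of its vertices puts both poles of some bundle before all its relays*.

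Second, we apply the girth Ramsey theorem. A set of copies of $\mathcal F$ is a *forest of copies* if it can be ordered so that each copy meets the union of the earlier ones in at most one vertex, or in exactly two vertices that form an edge of both the copy and that union.

**Girth Ramsey theorem** (Reiher and Rödl [16]). *For every graph $\mathcal F$ and all positive integers $R,\ell$, there are a graph $\mathcal H$ and a system of copies of $\mathcal F$ in $\mathcal H$ such that:*

- *every coloring of the edges of $\mathcal H$ with $R$ colors makes some copy in the system monochromatic;*
- *any set of at most $\ell$ copies in the system is contained in a subsystem that is a forest of copies.*

Apply this with $\ell=L+1$, and delete the edges of $\mathcal H$ that lie in no copy of the system.

Third, glue $\mathcal H$ to obtain a graph $\mathcal G$ with $n$ vertices and more than $(b+R)n$ pieces. The *bundles of $\mathcal G$* are the bundles that make up the system's copies of $\mathcal F$ in these pieces.

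**Lemma 3.** *Suppose a path in $\mathcal G$ of length at most $L$ joins two distinct vertices of a bundle and has no interior vertex in that bundle. Then its ends are adjacent in the bundle.*

*Proof.* We first prove a claim about forests of copies. If a path in the union has distinct ends in a member $\mathcal F_0$ and no interior vertex in $\mathcal F_0$, then its ends are adjacent in $\mathcal F_0$.

Use induction on the number of copies. Suppose $\mathcal F_0$ is last. The path is either an edge of $\mathcal F_0$ or lies in the union of the earlier copies. In the latter case, both ends are shared with that union, so they form an edge of $\mathcal F_0$.

Suppose instead that another copy is last. Any stretch of the path through that copy's new vertices enters and leaves by its shared edge. Replace the stretch by that edge. The resulting path lies in the earlier union, so induction applies. This proves the claim.

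Now take a path as in the lemma, and let $\mathcal F_0$ be the copy of $\mathcal F$ containing the bundle. By (G1), the path lies in the same piece of $\mathcal G$ as $\mathcal F_0$. Its edges are covered by at most $L$ copies in the system. These copies and $\mathcal F_0$ are contained in a forest of copies.

By the claim, each segment between consecutive visits to $\mathcal F_0$ can be replaced by an edge of $\mathcal F_0$. We obtain a path in $\mathcal F_0$ of length at most $L$, still with no interior vertex in the bundle. By (G1) for $\mathcal F$, this path lies in the bundle. It is therefore a single edge. $\square$

**Step 3: A normal form for the rule.** Suppose that $\mathcal G$ has a flat rule, with readouts $w_v$ as in (2). Give each agent $v$ the following $b$ vectors in $\mathbb R^n$:

- the unit vector $\delta_v$, with stamp $0$;
- the weight vectors of its broadcasts, each stamped with its round;
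- the readout $w_v$, with stamp $L$.

Process these in order of stamp by Gaussian elimination. From each vector, subtract a combination of those already retained so that it vanishes at their pivots. If the remainder is zero, discard it. Otherwise, divide it by an entry of largest modulus and retain it, with that coordinate as its pivot.

Let $\Phi_v$ be the matrix whose rows are the retained vectors, with their stamps, and let $\Phi_v(z)$ be its column $z$. All entries lie in $[-1,1]$. The submatrix $\Pi_v$ of pivot columns is triangular with unit diagonal, so $\|\Pi_v^{-1}\|\le2^b$. Since $w_v$ lies in the row space and has entries in $[0,1]$,

$$w_v(z)=a_v\Phi_v(z)\quad\text{for a row vector }a_v\text{ with }\|a_v\|\le\Lambda. \tag{6}$$

Elimination preserves the span of the vectors with stamp at most $t$, for each $t$. Each retained row of positive stamp is therefore a combination of rows of smaller stamp belonging to $v$ and its neighbors. Thus there are causal matrices $A_{vu}$ such that

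$$\Phi_v=e_1\delta_v^T+\sum_{u\in\mathcal N_v\cup\{v\}}A_{vu}\Phi_u .$$

These matrices may have arbitrarily large entries.

Let $A$ be the resulting block matrix, and put $G=(I-A)^{-1}=\sum_{k=0}^LA^k$. Then $\Phi_v(z)=G_{vz}e_1$. The block $G_{vz}$ is the sum of the matrix products along all walks from $z$ to $v$, where a walk may pause at a vertex. Walks longer than $L$ contribute zero.

Define the *transfer matrices* $E_{vu}=G_{vu}G_{uu}^{-1}$. Then $E_{vv}=I$, and $E_{vu}$ is causal for $v\ne u$. Splitting walks at their last visit to $u$ shows that $E_{vu}$ is the sum over walks from $u$ to $v$ that never revisit $u$. The same splitting gives

$$\Phi_v(z)=E_{vu}\Phi_u(z) \tag{7}$$

whenever every walk of length at most $L$ from $z$ to $v$ visits $u$.

Let $S$ be the vertex set of a bundle. Splitting walks at all their visits to $S$ gives $(G_{SS})^{-1}=I-A^S$. Here $A^S_{vu}$ is the sum over walks of positive length from $u$ to $v$ with no interior vertex in $S$. By Lemma 3, $A^S_{vu}=0$ when $u,v$ are distinct and nonadjacent in the bundle. Since

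$$(E_{SS})^{-1}=\operatorname{diag}(G_{uu})_{u\in S}\,(G_{SS})^{-1},$$

the matrix $E_{SS}$ satisfies condition 2 of Lemma 2.

**Step 4: Bounded transfer matrices.** Call a piece $\mathcal K$ of $\mathcal G$ *bad* if, for some $u\in\mathcal K$, a walk of length at most $L$ leads from a pivot of $u$ to $\mathcal K\setminus\{u\}$ without visiting $u$. Call it *good* otherwise.

By (G2), each pair consisting of an agent $u$ and one of its pivots makes at most one piece bad. Hence at most $bn$ pieces are bad, and more than $Rn$ are good.

Let $u\ne v$ belong to a good piece. Then (7) holds at every pivot $z$ of $u$. Thus $E_{vu}\Pi_u$ consists of at most $b$ columns of $\Phi_v$, and

$$\|E_{vu}\|\le b\,\|\Pi_u^{-1}\|\le\Lambda. \tag{8}$$

**Step 5: The contradiction.** In each good piece, color an edge $\{v,u\}$ with $v<u$ by the stamp lists of $v$ and $u$ and the rounded matrices $E_{vu},E_{uv}$. By (8), this uses at most $R$ colors.

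Each good piece then contains a monochromatic copy of $\mathcal F$ from the system. That copy contains a bundle whose poles precede all its relays. Choose one such bundle in each good piece, and record its color and one of its relays.

There are at most $Rn$ possible records. Hence two distinct good pieces $\mathcal K,\mathcal K'$ record the same color and the same relay $p$. Let $i$ be a pole of the bundle chosen in $\mathcal K$, and let $x$ be a pole of the bundle chosen in $\mathcal K'$. Set

$$D=E_{ip},\qquad U=E_{px}.$$

On every edge of both bundles, the pole is the smaller endpoint. The common color therefore supplies the matching stamp lists and condition 3 of Lemma 2 for the bundle in $\mathcal K$. Condition 1 follows from (8), and condition 2 from Step 3. Hence $\|DU\|<\eta/\Lambda$.

On the other hand, $x\in\mathcal B_i(2)$. By (G2), every walk of length at most $L$ from $x$ to $i$ visits $p$. Applying (7) first at $p$ and then at $x$ gives $\Phi_i(x)=DU\,\Phi_x(x)$. By (2) and (6),

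$$\eta\le w_i(x)=a_i\,DU\,\Phi_x(x)\le\Lambda\|DU\|<\eta .$$

Thus $\mathcal G$ has no flat rule, and neither does one of its components. Lemma 1 gives the first assertion of the theorem. The second follows from the Cramér–Rao inequality. $\square$

### E. Proof of Corollary 1, Testing and Streams

*(a)* In a Gaussian shift experiment with Fisher information $M/\sigma^2$, the best test between equally likely states $\theta,\theta'$ errs with probability $Q(|\theta-\theta'|\sqrt M/(2\sigma))$. Choose $|\theta-\theta'|=2\sigma C^{1/4}/\sqrt{M_i(2)}$. Apply the formula with $M=M_i(2)$ and with $M=\widehat M_i<M_i(2)/C$.

*(b)* Take the network of Theorem 3 with $(T+1)C$ in place of $C$. Let agent $j$ observe $m_j$ samples at each time $t=0,\dots,T$, with batch sums $\mathbf S_{j,t}$ and total $\mathbf S_j$.

Reveal to every agent all the differences $\mathbf S_{j,t}-\mathbf S_j/(T+1)$. This cannot decrease its Fisher information. The differences are independent of the totals, and their law does not depend on $\theta$. Given them, the streaming rule is equivalent to the fixed rule obtained by substituting $\mathbf S_j/(T+1)$ for every batch sum.

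Choose $m$ and $i$ for this fixed rule by Theorem 3. The totals contain $(T+1)m_j$ samples, and (1) is homogeneous in $m$. The Fisher information of agent $i$ is therefore at most $(T+1)\widehat M_i/\sigma^2<M_i(2)/(C\sigma^2)$. $\square$

## REFERENCES

[1] M. H. DeGroot, "Reaching a consensus," *Journal of the American Statistical Association*, vol. 69, pp. 118–121, 1974.

[2] L. Xiao, S. Boyd, and S. Lall, "A scheme for robust distributed sensor fusion based on average consensus," *International Symposium on Information Processing in Sensor Networks*, pp. 63–70, 2005.

[3] A. Lalitha, A. Sarwate, and T. Javidi, "Social learning and distributed hypothesis testing," *IEEE International Symposium on Information Theory*, pp. 551–555, 2014.

[4] S. Shahrampour, A. Rakhlin, and A. Jadbabaie, "Distributed detection: Finite-time analysis and impact of network topology," *IEEE Transactions on Automatic Control*, 2016.

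[5] M. A. Rahimian and A. Jadbabaie, "Distributed estimation and learning over heterogeneous networks," arXiv preprint, November 2016.

[6] R. Berthier, F. Bach, and P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," arXiv:1805.08531, 2018.

[7] C. C. Moallemi and B. Van Roy, "Consensus propagation," *IEEE Transactions on Information Theory*, vol. 52, no. 11, 2006.

[8] V. Krishnamurthy and M. Hamdi, "Mis-information removal in social networks: Constrained estimation on dynamic directed acyclic graphs," *IEEE Journal of Selected Topics in Signal Processing*, vol. 7, no. 2, 2013.

[9] J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," *Automatica*, vol. 50, no. 2, 2014.

[10] D. S. Hochbaum and D. B. Shmoys, "A unified approach to approximation algorithms for bottleneck problems," *Journal of the ACM*, vol. 33, no. 3, 1986.

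[11] B. Awerbuch and D. Peleg, "Sparse partitions," *IEEE Symposium on Foundations of Computer Science*, pp. 503–513, 1990.

[12] M. Naor and L. Stockmeyer, "What can be computed locally?" *SIAM Journal on Computing*, vol. 24, no. 6, 1995.

[13] D. M. Malioutov, J. K. Johnson, and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *Journal of Machine Learning Research*, vol. 7, 2006.

[14] P. Erdős and A. Hajnal, "On chromatic number of graphs and set-systems," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 17, 1966.

[15] J. Nešetřil and V. Rödl, "On a probabilistic graph-theoretical method," *Proceedings of the American Mathematical Society*, vol. 72, no. 2, 1978.

[16] C. Reiher and V. Rödl, "The girth Ramsey theorem," arXiv:2308.15589, 2023.

[17] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg*, vol. 12, 1963.
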